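\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Convergence Rate in Nonlinear Two-Time-Scale Stochastic Approximation with State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Xu, and Zhang proved a polynomial convergence rate for nonlinear two-time-scale stochastic approximation whose noise variances are bounded by powers of the current errors. We give a short proof of their theorem. In place of a time-weighted sum of squared errors, we follow the larger of two suitably scaled root-mean-square errors. This quantity contracts at every step until it meets a noise level, and the rate follows by a one-step induction. The argument needs no additional assumption and gives an exponent at least as large as the original one. When all noise exponents equal $\delta$, it raises the exponent from $\frac{2-\delta}{3(1-\delta)}$ to $\frac{2}{3(1-\delta)}$. We also recover the exponential rate at $\delta=1$ and the rate under time-dependent noise.
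\end{abstract}

\section{Introduction}

Stochastic approximation (SA), which goes back to \citet{rm}, locates a zero of a map that can only be evaluated with noise. Its two-time-scale form \citep{borkar} seeks a common zero $(x^*,y^*)$ of two maps $f$ and $g$. It updates a fast variable $x_k\in\mathbb{R}^{d_1}$ and a slow variable $y_k\in\mathbb{R}^{d_2}$ by
\begin{equation}\label{eq:sa}
\begin{aligned}
x_{k+1}&=x_k-\alpha_k\,[f(x_k,y_k)+\xi_k],\\
y_{k+1}&=y_k-\beta_k\,[g(x_k,y_k)+\psi_k],
\end{aligned}
\end{equation}
with positive step sizes $\alpha_k,\beta_k$ and martingale differences $\xi_k,\psi_k$.

If the noise dies out near the solution, smaller errors produce less noise, which in turn produces smaller errors. The main theorem of \citet[Theorem~1]{cxz} quantifies this feedback. It gives a mean-square rate $\mathcal{O}(k^{-t})$, where $t$ tends to infinity as the noise exponents tend to $1$. Our purpose is to prove that theorem in about a page.

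\subsection{Motivating Applications}

\citet{cxz} illustrate the theorem on two instances of \eqref{eq:sa}.

\paragraph{Averaged SGD.} The choice $f(x,y)=\nabla F(x)$, $g(x,y)=y-x$ makes $y_k$ a running average of stochastic gradient iterates \citep{pj}. When every sampled loss is minimized at $x^*$, the gradient noise vanishes there.

\paragraph{Bilevel optimization.} Here $f$ is the gradient of the inner objective, and $g$ is the gradient of the outer objective computed at an inexact inner solution \citep{shen}.

\subsection{Related Works}

For bounded variances, \citet{doan} obtained the rate $\mathcal{O}(k^{-2/3})$ from a sum of two squared residuals, with a weight proportional to $\beta_k/\alpha_k$ on the fast one. \citet{cxz} extended this method to state- and time-dependent noise. Theirs is the closest work to ours and contains the only earlier proof of the theorem that we know. We keep the residuals and their update formulas from these two papers. From the second we also keep the idea of inserting the induction hypothesis into the variance bounds by Jensen's inequality, and of closing the induction because the result is sublinear in the constant.

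Several recent papers treat noise bounds that do not vanish at the solution. \citet{chb} bound both mean-square errors by $\mathcal{O}(\alpha_k+\beta_k^2/\alpha_k^2)$, and \citet{lbg} obtain this order for constant steps and bounded iterates. The same expression is the order of our squared noise level when the variances are bounded. \citet{chandak25} reaches $\mathcal{O}(k^{-1})$ through an averaged noise sequence and auxiliary iterates, and \citet{chandak26} uses that device for an elementary treatment of a single recursion. \citet{vidyasagar} derives almost sure rates from a composite Lyapunov function.

Measuring two coupled systems by a maximum instead of a sum is a standard idea in small-gain theory \citep{jmw} and for monotone systems \citep{fbj}, and we borrow it from there. \citet{og} apply a small-gain argument to actor-critic methods, and \citet{bs} treat deterministic fast and slow systems as perturbed contractions.

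\subsection{Contribution}

Let $W_k$ be the larger of the two root-mean-square residuals, the fast one being rescaled by a fixed constant. We show that
\[
W_{k+1}\le\bigl(1-\tfrac14\mu_g\beta_k\bigr)\max\{W_k,\sigma_k\},
\]
where $\mu_g$ is the monotonicity constant of the slow dynamics and $\sigma_k$ is an explicit noise level. This shortens the proof in three ways.

First, one estimate for an uncoupled SA step serves both variables, and the triangle inequality handles the coupling. No cross term has to be estimated. Second, the two recursions are never added, so we need neither a time-varying weight nor a combined drift inequality with its remainder terms. Third, the induction passes directly from $k$ to $k+1$, with no telescoping sum. Dropping the weight also improves the exponent.

\subsection{Outline}

Section~\ref{sec:setup} states the assumptions and two lemmas. Sections~\ref{sec:state} and~\ref{sec:time} give the rates for the two kinds of noise, and Section~\ref{sec:end} closes with a summary. The proofs are in Appendix~\ref{app:proofs}; the whole proof of the main theorem is \ref{app:l1}--\ref{app:c1}. Appendix~\ref{app:const}, on which nothing else depends, matches the explicit constants in the supplement of \citet{cxz}.

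\section{Problem Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and
\[
\|Z\|=\bigl(\E|Z|^2\bigr)^{1/2}
\]
for the $L^2$ norm of a random vector. Thus $\|Z\|$ is a deterministic number. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

\subsection{Assumptions}

The assumptions are those of \citet{cxz}. The starting point $(x_0,y_0)$ is fixed, and $f(x^*,y^*)=0$, $g(x^*,y^*)=0$.

\begin{assumption}\label{a:lambda}
For each $y$, the map $f(\cdot,y)$ has exactly one zero $\lambda(y)$, and $\lambda$ is $L_\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:f}
There are $L_f,\mu_f>0$ such that, for all arguments,
\begin{gather*}
|f(x,y)-f(x',y')|\le L_f(|x-x'|+|y-y'|),\\
\langle x-x',f(x,y)-f(x',y)\rangle\ge\mu_f|x-x'|^2 .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:g}
There are $L_g,\mu_g>0$ such that, for all arguments,
\begin{gather*}
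|g(x,y)-g(x',y')|\le L_g(|x-x'|+|y-y'|),\\
\langle y-y^*,g(\lambda(y),y)\rangle\ge\mu_g|y-y^*|^2 .
\end{gather*}
\end{assumption}

The residuals are $\hat x_k=x_k-\lambda(y_k)$ and $\hat y_k=y_k-y^*$. Let $\E_k$ be the expectation given $(\xi_j,\psi_j)_{j<k}$. We always have $\E_k\xi_k=0$ and $\E_k\psi_k=0$, and the two noises may be correlated. Each theorem uses one of the following variance bounds, with $0^0=1$.

\begin{assumption}\label{a:state}
There are $\Gamma_{ij}\ge0$ and $\delta_{ij}\in[0,1)$ such that, almost surely,
\begin{align*}
\E_k|\xi_k|^2&\le\Gamma_{11}|\hat x_k|^{2\delta_{11}}+\Gamma_{12}|\hat y_k|^{2\delta_{12}},\\
\E_k|\psi_k|^2&\le\Gamma_{21}|\hat x_k|^{2\delta_{21}}+\Gamma_{22}|\hat y_k|^{2\delta_{22}}.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:one}
The two bounds of Assumption~\ref{a:state} hold with every $\delta_{ij}$ equal to $1$.
\end{assumption}

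Decreasing step sizes will have the form
\begin{equation}\label{eq:poly}
\alpha_k=\frac{\alpha}{n^a},\qquad\beta_k=\frac{\beta}{n},\qquad n=k+1+k_0,
\end{equation}
where $k_0>0$ and $\frac12\le a\le1$. The letter $n$ has this meaning throughout.

\begin{assumption}\label{a:time}
There are $\Gamma'_{11},\Gamma'_{22},\gamma_1,\gamma_2\ge0$ with $-1\le\gamma_1-\gamma_2<\frac12$ such that $\E_k|\xi_k|^2\le\Gamma'_{11}n^{-\gamma_1}$ and $\E_k|\psi_k|^2\le\Gamma'_{22}n^{-\gamma_2}$ almost surely.
\end{assumption}

Under any of the three, all iterates and noises lie in $L^2$, by induction on $k$.

\subsection{Lemmas}

The first lemma concerns a single SA step. It says that the step shrinks any ball in $L^2$ that is large compared with the noise.

\begin{lemma}\label{l:step}
Let $0<\mu\le\ell$ and $0<s\le\mu/(4\ell^2)$. Let $z,u,w$ be random vectors in $L^2$ with
\[
\E\langle z,u\rangle\ge\mu\|z\|^2,\qquad\|u\|\le\ell\|z\|,\qquad\E\langle z-su,w\rangle=0 .
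\]
If $\|z\|\le r$ and $s\|w\|^2\le\frac14\mu r^2$, then $\|z-s(u+w)\|\le(1-\frac34\mu s)\,r$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:l1}.
\end{proof}

Put $L=L_g(1+L_\lambda)$ and $\kappa=\mu_g/(2L_g)$. We require the steps to be small and separated:
\begin{equation}\label{eq:S}
\alpha_k\le\frac{\mu_f}{4L_f^2},\qquad
\beta_k\le\frac{\mu_g}{4L^2},\qquad
\frac{\mu_f\alpha_k}{\beta_k}\ge\mu_g\vee4L_\lambda\Bigl(L_g+\frac L\kappa\Bigr).
\end{equation}
For the steps \eqref{eq:poly}, this holds for all $k$ once $\alpha/\beta$ and then $k_0$ are large enough. Define the error $W_k$ and the noise level $\sigma_k\ge0$ by
\begin{gather}
W_k=\frac{\|\hat x_k\|}{\kappa}\vee\|\hat y_k\|,\\
\sigma_k^2=\frac{4\alpha_k}{\mu_f\kappa^2}\|\xi_k\|^2\;\vee\;\frac{4\beta_k}{\mu_g}\|\psi_k\|^2\;\vee\;\Bigl(\frac{4L_\lambda\beta_k}{\mu_f\kappa\alpha_k}\Bigr)^2\|\psi_k\|^2.\label{eq:sigma}
\end{gather}
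The three entries account for the noise in the fast step, in the slow step, and in the motion of the target $\lambda(y_k)$.

\begin{lemma}\label{l:box}
Let Assumptions~\ref{a:lambda}--\ref{a:g} and \eqref{eq:S} hold, with noises in $L^2$. If $p\ge r\ge\sigma_k$, $\|\hat x_k\|\le\kappa p$, and $\|\hat y_k\|\le r$, then
\begin{equation}\label{eq:box}
\|\hat x_{k+1}\|\le\bigl(1-\tfrac14\mu_f\alpha_k\bigr)\kappa p,\qquad
\|\hat y_{k+1}\|\le\bigl(1-\tfrac34\mu_g\beta_k\bigr)r+\tfrac12\mu_g\beta_kp .
\end{equation}
In particular,
\begin{equation}\label{eq:key}
W_{k+1}\le\bigl(1-\tfrac14\mu_g\beta_k\bigr)(W_k\vee\sigma_k).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:l2}.
\end{proof}

\citet{cxz} state their results for the Lyapunov function
\[
V_k=c\,\frac{\beta_k}{\alpha_k}|\hat x_k|^2+|\hat y_k|^2,\qquad c=\frac{4L_g^2}{\mu_f\mu_g}=\frac{\mu_g}{\mu_f\kappa^2}.
\]
It is enough to bound $W_k$, because \eqref{eq:S} gives
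\begin{equation}\label{eq:VW}
\E V_k=\frac{\mu_g\beta_k}{\mu_f\alpha_k}\cdot\frac{\|\hat x_k\|^2}{\kappa^2}+\|\hat y_k\|^2\le2W_k^2 .
\end{equation}

\section{Convergence Under State-Dependent Noise}\label{sec:state}

Let $\delta_i=\delta_{i1}\wedge\delta_{i2}$ and $\bar\delta=\max_{i,j}\delta_{ij}$. If $W_k^2$ is of order $n^{-t}$, then $\sigma_k^2$ is of order at most $n^{-a-t\delta_1}\vee n^{-2(1-a)-t\delta_2}$. The noise therefore keeps pace with the error as long as $t$ is at most
\[
m^*(a)=\frac{a}{1-\delta_1}\wedge\frac{2(1-a)}{1-\delta_2}.
\]

\begin{thm}\label{t:main}
Let Assumptions~\ref{a:lambda}--\ref{a:state} hold, and let $0<t\le m^*(a)$. Suppose that the steps \eqref{eq:poly} satisfy \eqref{eq:S} and $\beta\ge2t/\mu_g$. There is a constant $C$, independent of $k_0$ and of the starting point, such that every
\[
B\ge1\vee(1+k_0)^tW_0^2\vee C^{1/(1-\bar\delta)}
\]
satisfies
\[
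W_k^2\le\frac{B}{(k+1+k_0)^t}\qquad\text{for all }k\ge0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:t1}.
\end{proof}

The exponent of \citet{cxz} comes from the function
\[
m(x)=\frac{(1+\delta_{11})x-\delta_{11}}{1-\delta_{11}}\wedge\frac{x}{1-\delta_{12}}\wedge\frac{(2-\delta_{21})(1-x)}{1-\delta_{21}}\wedge\frac{2(1-x)}{1-\delta_{22}} .
\]
Since $m\le m^*$, their main theorem is a special case.

\begin{corollary}[{\citealp[Theorem~1]{cxz}}]\label{c:main}
Let Assumptions~\ref{a:lambda}--\ref{a:state} hold. Use the steps \eqref{eq:poly} with $a=\argmax_{x\in(1/2,1]}m(x)$, and put $t=m(a)$. If $\beta$, $\alpha/\beta$, and then $k_0$ are large enough, there is an $M$ such that
\begin{equation}\label{eq:goal}
\E V_k\le\frac{M}{(k+k_0)^t}\qquad\text{for all }k\ge0 .
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:c1}.
\end{proof}

The original statement chooses $M\ge3k_0^tV_0\vee\frac3aC_2(M)$ for a function $C_2(M)=\mathcal{O}(M^{\bar\delta})$. Every large $M$ has this property, and \eqref{eq:goal} remains true when $M$ is increased. Appendix~\ref{app:const} shows more: the explicit thresholds for $\beta$, $\alpha/\beta$, and $k_0$ in the original supplement are sufficient, and so is every such $M$, once a misprint in $C_2$ is corrected.

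Theorem~\ref{t:main} is stronger than the corollary in two respects. It bounds $\|\hat x_k\|^2$ without the factor $\beta_k/\alpha_k$, and its exponent can be larger. For $\delta_{ij}\equiv\delta$, both $m$ and $m^*$ peak at $a=\frac23$, where
\[
m(\tfrac23)=\frac{2-\delta}{3(1-\delta)},\qquad m^*(\tfrac23)=\frac{2}{3(1-\delta)} .
\]
At $\delta=0.8$ these are $2$ and $10/3$. The difference arises because reading $\|\hat x_k\|^2$ off $\E V_k$ costs a factor $\alpha_k/\beta_k$, which then enters the variance bounds.

When $\delta_{ij}\equiv1$, the noise level is at most proportional to the error, and constant steps suffice. The second bound below is that of \citet[Theorem~2]{cxz}; we do not track explicit thresholds for it.

\begin{thm}\label{t:exp}
Let Assumptions~\ref{a:lambda}--\ref{a:g} and~\ref{a:one} hold, with $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$. If $\alpha$ and $\beta/\alpha$ are small enough, then for all $k\ge0$,
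\[
W_k\le\bigl(1-\tfrac14\mu_g\beta\bigr)^kW_0,\qquad\E V_k\le(1-\mu_g\beta)^kV_0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

\section{Convergence Under Time-Dependent Noise}\label{sec:time}

Under Assumption~\ref{a:time}, a bound on $\sigma_k$ is known in advance. The same induction then gives the rate of \citet[Theorem~3]{cxz}, again with no weight on the fast residual.

\begin{thm}\label{t:time}
Let Assumptions~\ref{a:lambda}--\ref{a:g} and~\ref{a:time} hold, and put
\[
a=\frac{2-\gamma_1+\gamma_2}{3},\qquad t=\frac{2+2\gamma_1+\gamma_2}{3}.
\]
If the steps \eqref{eq:poly} satisfy \eqref{eq:S} and $\beta\ge2t/\mu_g$, there is an $M$ such that $\E V_k\le2W_k^2\le M(k+k_0)^{-t}$ for all $k\ge0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:t3}.
\end{proof}

\section{Conclusion}\label{sec:end}

The polynomial rates of \citet{cxz} follow from the single inequality \eqref{eq:key}, which needs only orthogonality of the noise and the triangle inequality in $L^2$. The variance assumptions enter only through $\sigma_k$. We do not claim that $m^*$ is optimal. For bounded variances its maximum is $2/3$, and the longer noise-averaging argument of \citet{chandak25} does better for contractive maps.

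\begin{thebibliography}{15}

\bibitem[Borkar(1997)]{borkar}
Borkar, V.~S. 1997. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29(5): 291--294.

\bibitem[Bousquet and Slotine(2015)]{bs}
Bousquet, G.~D.; and Slotine, J.-J.~E. 2015. A contraction based, singular perturbation approach to near-decomposability in complex systems. arXiv:1512.08464.

\bibitem[Chandak(2025)]{chandak25}
Chandak, S. 2025. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.

\bibitem[Chandak(2026)]{chandak26}
Chandak, S. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

\bibitem[Chandak, Haque, and Bambos(2025)]{chb}
Chandak, S.; Haque, S.~U.; and Bambos, N. 2025. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391.

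\bibitem[Chen, Xu, and Zhang(2025)]{cxz}
Chen, Z.; Xu, Y.; and Zhang, R. 2025. Convergence rate in nonlinear two-time-scale stochastic approximation with state (time)-dependence. arXiv:2509.11039.

\bibitem[Doan(2022)]{doan}
Doan, T.~T. 2022. Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. \emph{IEEE Transactions on Automatic Control}. arXiv:2011.01868.

\bibitem[Feyzmahdavian, Besselink, and Johansson(2016)]{fbj}
Feyzmahdavian, H.~R.; Besselink, B.; and Johansson, M. 2016. Stability analysis of monotone systems via max-separable Lyapunov functions. arXiv:1607.07966.

\bibitem[Jiang, Mareels, and Wang(1996)]{jmw}
Jiang, Z.-P.; Mareels, I.~M.~Y.; and Wang, Y. 1996. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. \emph{Automatica}, 32(8): 1211--1215.

\bibitem[Lamouri, Baudry, and Gast(2026)]{lbg}
Lamouri, D.~R.; Baudry, D.; and Gast, N. 2026. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

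\bibitem[Olshevsky and Gharesifard(2022)]{og}
Olshevsky, A.; and Gharesifard, B. 2022. A small gain analysis of single timescale actor critic. arXiv:2203.02591.

\bibitem[Polyak and Juditsky(1992)]{pj}
Polyak, B.~T.; and Juditsky, A.~B. 1992. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4): 838--855.

\bibitem[Robbins and Monro(1951)]{rm}
Robbins, H.; and Monro, S. 1951. A stochastic approximation method. \emph{The Annals of Mathematical Statistics}, 22(3): 400--407.

\bibitem[Shen and Chen(2022)]{shen}
Shen, H.; and Chen, T. 2022. A single-timescale analysis for stochastic approximation with multiple coupled sequences. \emph{Advances in Neural Information Processing Systems}, 35: 17415--17429.

\bibitem[Vidyasagar(2026)]{vidyasagar}
Vidyasagar, M. 2026. Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.

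\end{thebibliography}

\appendix

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:step}}\label{app:l1}

We have $\mu s\le\frac14$ and $\ell^2s^2\le\frac14\mu s$. By orthogonality,
\begin{align*}
\|z-s(u+w)\|^2&=\|z-su\|^2+s^2\|w\|^2\\
&\le(1-2\mu s+\ell^2s^2)r^2+\tfrac14\mu sr^2\\
&\le\bigl(1-\tfrac32\mu s\bigr)r^2\le\bigl(1-\tfrac34\mu s\bigr)^2r^2 .
\end{align*}
Take square roots. \qed

\subsection{Proof of Lemma~\ref{l:box}}\label{app:l2}

Write $f_k=f(x_k,y_k)$, $g_k=g(x_k,y_k)$, and $h_k=g(\lambda(y_k),y_k)$. Since $f(\lambda(y_k),y_k)=0$ and $g(\lambda(y^*),y^*)=0$, the assumptions give
\begin{gather*}
\langle\hat x_k,f_k\rangle\ge\mu_f|\hat x_k|^2,\qquad\langle\hat y_k,h_k\rangle\ge\mu_g|\hat y_k|^2,\\
|f_k|\le L_f|\hat x_k|,\qquad|h_k|\le L|\hat y_k|,\qquad|g_k-h_k|\le L_g|\hat x_k| .
\end{gather*}
These bounds hold at every point $(x,y)$, so $\mu_f\le L_f$ and $\mu_g\le L$. Each update is an ordinary SA step plus a coupling term:
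\begin{equation}\label{eq:split}
\begin{aligned}
\hat x_{k+1}&=[\hat x_k-\alpha_k(f_k+\xi_k)]+[\lambda(y_k)-\lambda(y_{k+1})],\\
\hat y_{k+1}&=[\hat y_k-\beta_k(h_k+\psi_k)]+[\beta_k(h_k-g_k)].
\end{aligned}
\end{equation}
The noises are orthogonal to all square-integrable functions of the past. By \eqref{eq:S} and $\sigma_k\le r\le p$, Lemma~\ref{l:step} applies to the first bracket of each line, with radii $\kappa p$ and $r$. The norms of these brackets are therefore at most
\[
\bigl(1-\tfrac34\mu_f\alpha_k\bigr)\kappa p\qquad\text{and}\qquad\bigl(1-\tfrac34\mu_g\beta_k\bigr)r .
\]
For the coupling terms, note that $\|g_k\|\le L_g\kappa p+Lr\le(L_g+L/\kappa)\kappa p$. The last condition in \eqref{eq:S} and the last entry of \eqref{eq:sigma} give
\[
\|\lambda(y_k)-\lambda(y_{k+1})\|\le L_\lambda\beta_k\|g_k\|+L_\lambda\beta_k\|\psi_k\|\le\bigl(\tfrac14+\tfrac14\bigr)\mu_f\alpha_k\kappa p .
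\]
Also $\beta_k\|h_k-g_k\|\le\beta_kL_g\kappa p=\frac12\mu_g\beta_kp$. The triangle inequality now gives \eqref{eq:box}. For \eqref{eq:key}, take $p=r=W_k\vee\sigma_k$ and use $\mu_f\alpha_k\ge\mu_g\beta_k$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{app:t1}

The bound holds at $k=0$ by the choice of $B$. Suppose that $W_k^2\le Bn^{-t}$. Jensen's inequality gives $\E|Z|^{2\delta}\le\|Z\|^{2\delta}$ for $0\le\delta\le1$. As $B,n\ge1$, Assumption~\ref{a:state} yields
\[
\|\xi_k\|^2\le\Gamma B^{\bar\delta}n^{-t\delta_1},\qquad\|\psi_k\|^2\le\Gamma B^{\bar\delta}n^{-t\delta_2},
\]
where $\Gamma=\max_i(\Gamma_{i1}\kappa^{2\delta_{i1}}+\Gamma_{i2})$. Insert this in \eqref{eq:sigma}, and use $n^{-1}\le n^{-2(1-a)}$ for the middle entry. With
\[
C=\Gamma\Bigl[\frac{4\alpha}{\mu_f\kappa^2}\vee\frac{4\beta}{\mu_g}\vee\Bigl(\frac{4L_\lambda\beta}{\mu_f\kappa\alpha}\Bigr)^2\Bigr],
\]
we obtain
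\[
\sigma_k^2\le CB^{\bar\delta}\bigl(n^{-a-t\delta_1}\vee n^{-2(1-a)-t\delta_2}\bigr)\le Bn^{-t},
\]
because $t\le m^*(a)$ and $C\le B^{1-\bar\delta}$. Now \eqref{eq:key}, $\mu_g\beta\ge2t$, and the tangent-line bound $1-\frac{t}{2n}\le(1+\frac1n)^{-t/2}$ give
\begin{equation}\label{eq:ind}
W_{k+1}\le\Bigl(1-\frac{t}{2n}\Bigr)\sqrt B\,n^{-t/2}\le\sqrt B\,(n+1)^{-t/2}.
\end{equation}
This completes the induction. \qed

\subsection{Proof of Corollary~\ref{c:main}}\label{app:c1}

For $x\le1$ we have $(1+\delta_{11})x-\delta_{11}\le x$ and $(2-\delta_{21})(1-x)\le2(1-x)$. Hence $t=m(a)\le m^*(a)$. Theorem~\ref{t:main} and \eqref{eq:VW} give \eqref{eq:goal} with $M=2B$. \qed

\subsection{Proof of Theorem~\ref{t:exp}}\label{app:t2}

Here $C$ denotes constants independent of $k,\alpha,\beta$. For small $\alpha$ and $\beta/\alpha$, condition \eqref{eq:S} holds and $\beta\le\alpha$. Assumption~\ref{a:one} gives $\|\xi_k\|,\|\psi_k\|\le CW_k$. Thus $\sigma_k^2\le C(\alpha+\beta^2/\alpha^2)W_k^2\le W_k^2$, and \eqref{eq:key} gives the first bound.

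This already yields exponential decay of $\E V_k$. To obtain the prefactor $V_0$ exactly, put $X=\|\hat x_k\|/\kappa$, $Y=\|\hat y_k\|$, and $S=X^2+Y^2$. In \eqref{eq:split}, the increments of $\hat x_k$ and $\hat y_k$ have norms at most $C\alpha\sqrt S$ and $C\beta\sqrt S$, and $\|\lambda(y_k)-\lambda(y_{k+1})\|\le C\beta\sqrt S$. Squaring gives
\begin{align*}
\|\hat x_{k+1}\|^2/\kappa^2&\le(1-2\mu_f\alpha)X^2+C(\beta+\alpha^2)S,\\
\|\hat y_{k+1}\|^2&\le(1-2\mu_g\beta)Y^2+\mu_g\beta XY+C\beta^2S .
\end{align*}
By the identity in \eqref{eq:VW}, together with $XY\le S/2$ and $S\ge\E V_k$,
\[
\E V_{k+1}\le\E V_k-\beta\bigl[\tfrac32\mu_g-C(\alpha+\beta/\alpha)\bigr]S\le(1-\mu_g\beta)\,\E V_k
\]
when $\alpha$ and $\beta/\alpha$ are small enough. \qed

\subsection{Proof of Theorem~\ref{t:time}}\label{app:t3}

We have $\frac12<a\le1$ and $a+\gamma_1=2(1-a)+\gamma_2=t$. So \eqref{eq:sigma} gives $\sigma_k^2\le Cn^{-t}$ for a constant $C$. With $B=C\vee(1+k_0)^tW_0^2$, the step \eqref{eq:ind} proves $W_k^2\le Bn^{-t}$ by induction. Take $M=2B$. \qed

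\section{Explicit Constants}\label{app:const}

Let $a$ and $t$ be as in Corollary~\ref{c:main}. The detailed form of the main theorem \citep[Theorem~S1]{cxz} imposes thresholds that imply
\begin{gather}
\frac\alpha\beta\ge\frac{8}{\mu_f}\Bigl(L_\lambda L_g+\frac{L_\lambda^2L^2}{\mu_g}\Bigr)\vee2c\vee\frac{\mu_g}{\mu_f},\qquad\beta\ge\frac{2(2a+t)}{\mu_g},\label{eq:T1}\\
k_0^{2a-1}\ge\frac{\alpha^2}{\beta}\vee6(L_f^2\alpha^2+L^2\beta^2),\qquad\Bigl(1+\frac1{k_0}\Bigr)^t\le2 .\label{eq:T2}
\end{gather}
The term with the factor $6$ comes from the requirement $k_0^{2a-1}\ge6C_{\alpha\beta}\alpha^2$ there, whose constant satisfies
\[
C_{\alpha\beta}\ge L_f^2+L_g^2(2L_\lambda^2+L_\lambda+3)\frac{\beta^2}{\alpha^2}\ge L_f^2+L^2\frac{\beta^2}{\alpha^2}.
\]
The function $C_2$ of that theorem has the form
\[
C_2(M)=2c\alpha\beta\,G_1+K\frac{\beta^3}{\alpha^2}G_2,\qquad
G_i=\Gamma_{i1}\Bigl(\frac{2\alpha M}{c\beta}\Bigr)^{\delta_{i1}}+\Gamma_{i2}(2M)^{\delta_{i2}} .
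\]

\begin{prop}\label{p:const}
Let Assumptions~\ref{a:lambda}--\ref{a:state}, \eqref{eq:T1}, and \eqref{eq:T2} hold.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:S} holds, so \eqref{eq:goal} holds for all large $M$.
\item[(ii)] If $K\ge1\vee2cL_\lambda^2/\mu_f$, then \eqref{eq:goal} holds for every $M\ge3k_0^tV_0\vee\frac3aC_2(M)$.
\end{enumerate}
\end{prop}

The printed value of $K$ is $1+2c(L_f^2/\mu_f+L_f^2L_\lambda^2/\mu_f+L_\lambda^2)$. Its first $L_f^2$ should read $L_\lambda^2$, since that term comes from applying Young's inequality to $2(1+L_f\alpha_k)L_\lambda\beta_k|\hat x_k||\psi_k|$ in the proof of their Lemma~S1. The corrected value always meets the condition in (ii), and the printed one does whenever $L_f\ge1\wedge L_\lambda$. Part (i) does not involve $K$.

\subsection{Proof of Proposition~\ref{p:const}(i)}

By \eqref{eq:T1}, $\mu_f\alpha_k\ge\mu_g\beta_k\ge2/n$. By \eqref{eq:T2}, both $L_f^2\alpha_k^2$ and $L^2\beta_k^2$ are at most $1/(6n)$. Dividing gives the first two conditions in \eqref{eq:S}. For the third, $2L_\lambda LL_g\le L_\lambda^2L^2+L_g^2$ gives
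\[
4L_\lambda\Bigl(L_g+\frac L\kappa\Bigr)\le4\Bigl(L_\lambda L_g+\frac{L_\lambda^2L^2}{\mu_g}\Bigr)+c\mu_f\le\frac{\mu_f\alpha}{\beta}\le\frac{\mu_f\alpha_k}{\beta_k}.
\]
Since also $\beta\ge2t/\mu_g$, Appendix~\ref{app:c1} applies. \qed

\subsection{Proof of Proposition~\ref{p:const}(ii)}

A bound on $V_0$ allows $\|\hat x_0\|$ to be much larger than $\|\hat y_0\|$. We therefore start Lemma~\ref{l:box} with unequal $p$ and $r$ and let them approach each other. Put
\[
\rho_k=\sqrt M\,(k+k_0)^{-t/2},\qquad\varepsilon_k=\tfrac14\mu_g\beta_k,\qquad N=\frac{\mu_f\alpha_0}{\mu_g\beta_0}\ge1 .
\]
By \eqref{eq:poly} and \eqref{eq:S}, $N\varepsilon_k\le\frac14\mu_f\alpha_k\le\frac1{16}$.

On $[\frac12,1]$, the first two branches of $m$ increase and are at least $x$, and the last two decrease and are at least $2(1-x)$. The first equals $\frac12$ at $x=\frac12$, and the last two vanish at $x=1$. So the minima of the two pairs cross at $a$, and $t\ge a\vee2(1-a)$. By \eqref{eq:T1}, $\mu_g\beta\ge6a\vee4\vee2t$. Bernoulli's inequality gives $1-\varepsilon_k\le(1-\frac1n)^{\mu_g\beta/4}\le(1-\frac1n)^{t/2}$, and hence $(1-\varepsilon_k)\rho_k\le\rho_{k+1}$.

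\paragraph{The noise level.} Suppose that $\E V_k\le\rho_k^2$. By \eqref{eq:T2}, $\|\hat y_k\|^2\le2Mn^{-t}$ and $\|\hat x_k\|^2\le\frac{2\alpha M}{c\beta}n^{1-a-t}$. Apply Jensen's inequality to the four terms of Assumption~\ref{a:state}, and use that $t$ is at most each of the four branches of $m(a)$. This gives
\[
2c\alpha_k\|\xi_k\|^2+K\frac{\beta_k^2}{\alpha_k^2}\|\psi_k\|^2\le\frac{C_2(M)}{\beta n^t}\le\frac{a\rho_k^2}{3\beta}\le\frac{\mu_g\rho_k^2}{18}.
\]
We have $\beta_k\le\beta_k^2/\alpha_k^2$ by \eqref{eq:T2}. With the condition on $K$, this shows that each entry of \eqref{eq:sigma} is at most $8/\mu_g$ times the left side. Thus
\begin{equation}\label{eq:floor}
\E V_k\le\rho_k^2\quad\Longrightarrow\quad\sigma_k\le\tfrac23\rho_k .
\end{equation}

\paragraph{The radii.} Let $R_0=\frac23$ and $P_0=\frac23\vee\sqrt{N/3}$. With $\tau_k=\varepsilon_k/(1-\varepsilon_k)$, define
\[
P_{k+1}=P_k-(N-1)\tau_k(P_k-R_k),\qquad R_{k+1}=R_k+2\tau_k(P_k-R_k).
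\]
Each step preserves $2P_k+(N-1)R_k$ and multiplies $P_k-R_k$ by $1-(N+1)\tau_k\in[0,1]$. Hence $P_k\ge R_k\ge\frac23$, and $(P_k,R_k)$ stays on the segment from $(P_0,R_0)$ to $(R_*,R_*)$, where $(N+1)R_*=2P_0+(N-1)R_0$.

The convex function $Q(P,R)=P^2/N+R^2$ is at most $\frac89$ at $(P_0,R_0)$. If the segment is not a point, then $2P_0=2\sqrt{N/3}\le1+N/3$. In that case $(N+1)R_*\le N+\frac13$, and
\[
Q(R_*,R_*)\le\frac{(N+1/3)^2}{N(N+1)}\le1 .
\]
So $Q(P_k,R_k)\le1$ for all $k$.

\paragraph{The induction.} We claim that $\|\hat x_k\|\le\kappa P_k\rho_k$ and $\|\hat y_k\|\le R_k\rho_k$. This holds at $k=0$ because $V_0\le\rho_0^2/3$. If it holds at $k$, the identity in \eqref{eq:VW} gives $\E V_k\le Q(P_k,R_k)\rho_k^2\le\rho_k^2$, which is \eqref{eq:goal} at $k$. By \eqref{eq:floor}, Lemma~\ref{l:box} then applies with $p=P_k\rho_k$ and $r=R_k\rho_k$:
\begin{align*}
\|\hat x_{k+1}\|/\kappa&\le(1-N\varepsilon_k)P_k\rho_k\le(1-\varepsilon_k)P_{k+1}\rho_k\le P_{k+1}\rho_{k+1},\\
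\|\hat y_{k+1}\|&\le[(1-3\varepsilon_k)R_k+2\varepsilon_kP_k]\rho_k=(1-\varepsilon_k)R_{k+1}\rho_k\le R_{k+1}\rho_{k+1}.
\end{align*}
The claim, and with it \eqref{eq:goal}, holds for all $k$. \qed

\end{document}
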